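\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\bigl\langle #1\bigr\rangle}
\newcommand{\Da}{\mathrm{Data}}
\newcommand{\Th}{\mathrm{Therm}}
\newcommand{\RBM}{\mathrm{RBM}}
\newcommand{\cell}{\mathcal{C}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}

\title{Learning Dynamics of Restricted Boltzmann Machines\\ without the Replica Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the effective learning equations that Decelle, Fissore and Furtlehner obtained for a Restricted Boltzmann Machine (RBM) whose weights are a finite-rank matrix plus Gaussian noise. We keep their two working hypotheses: the gradient is evaluated in this ensemble, and the machine is replica symmetric.

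First, we compute two moments of the exponential of the field on a single unit. This gives both the mean-field equations and the free energy. Next, we treat a data sample as a state with visible overlap one, and the learning equations follow. The proof also corrects the published equation for the noise variance, in which $q$ must be replaced by $q\bar q$ and a factor $2$ is missing.
\end{abstract}

\section{Introduction}

An RBM~\cite{Smolensky} models a probability distribution by coupling a layer of visible spins to a layer of hidden ones. It is a bipartite Ising model whose couplings are fitted to data by gradient ascent. To describe the training one must compute correlations in a disordered system.

The traditional tool for this is the replica method, as in the theory of the Hopfield model~\cite{AGS}. The cavity method of M\'ezard, Parisi and Virasoro~\cite{MPV} is an alternative. Pastur, Shcherbina and Tirozzi~\cite{PS,PST} showed that replica-symmetric (RS) equations can be deduced rigorously from the self-averaging of the overlap, and their work is the closest in method to ours. Gaussian approximations of cavity fields are developed in~\cite{Talagrand,WT,MRS}. More recently, Hamilton--Jacobi methods have given the free energy of bipartite models without assuming replica symmetry. They cover Mattis interactions at high temperature~\cite{CI}, and zero or constant fields at all temperatures~\cite{CIM,BM}. These are results on the statics, and they need much heavier tools than ours.

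As for learning, the case of finitely many hidden units is analyzed in~\cite{XKZ}. For two layers of comparable size, Decelle, Fissore and Furtlehner~\cite{DFF17,DFF} proposed to follow the leading singular modes of the weight matrix and to treat the rest as noise. The result that they single out as the main one of~\cite[Section~4.3]{DFF} is a closed system of equations for the singular values, the biases, the rotations of the modes and the noise variance. Its derivation uses a replicated partition function, two complex Hubbard--Stratonovich transformations, a saddle point in replica space and a continuation to zero replicas. Self-averaging is then invoked for the data and noise terms. The later review~\cite{DF} also treats this ensemble by replicas, and we know of no other derivation of the system.

Here we prove it, as Theorem~\ref{thm:main}, from two elementary Gaussian lemmas. The rank, the biases, the noise level, the law of the modes and the data are as general as in~\cite{DFF}. As there, the result is conditional on replica symmetry and on evaluating the gradient in the ensemble. The equation for the noise variance is incorrect as printed in~\cite{DFF}, and we prove its corrected form.

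Section~\ref{sec:rbm} recalls the model. Section~\ref{sec:static} defines the ensemble and the RS hypothesis, and derives the mean-field equations and the free energy. Section~\ref{sec:dyn} proves the learning equations. Appendix~\ref{app:RS}, which the proof does not use, verifies the RS hypothesis at weak noise.

\section{The RBM and its learning rule}\label{sec:rbm}

The visible and hidden configurations are $s\in\{\pm1\}^{N_v}$ and $\tau\in\{\pm1\}^{N_h}$. Their joint law is $e^{-E(s,\tau)}/Z$, where
\[
E(s,\tau)=-\sum_{i,j}s_iW_{ij}\tau_j+\sum_i\eta_is_i+\sum_j\theta_j\tau_j .
\]
We write $\av{\cdot}_\RBM$ for the average under this law. In the average $\av{\cdot}_\Da$, the configuration $s$ is drawn from the data and $\tau$ from its conditional law given $s$. With $\Delta[O]=\av{O}_\Da-\av{O}_\RBM$, gradient ascent on the log-likelihood in continuous time is
\begin{equation}\label{eq:flow}
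\dot W_{ij}=\Delta[s_i\tau_j],\qquad \dot\eta_i=-\Delta[s_i],\qquad \dot\theta_j=-\Delta[\tau_j].
\end{equation}

\section{Static properties of the RBM}\label{sec:static}

\subsection{Statistical ensemble and RS hypothesis}\label{sec:ens}

Fix $\kappa>0$, $\sigma\ge0$ and numbers $w_\alpha>0$, $\eta_\alpha$, $\theta_\alpha$ for $\alpha=1,\dots,K$. Greek indices always label these $K$ modes. Let $p$ be an even probability law of unit variance. The ensemble of~\cite{DFF} is
\[
W_{ij}=\frac1L\sum_\alpha w_\alpha U_i^\alpha V_j^\alpha+r_{ij},\qquad
r_{ij}=\frac{\sigma g_{ij}}{\sqrt L},\qquad
\eta_i=\kappa^{\frac14}\sum_\alpha\eta_\alpha U_i^\alpha,\qquad
\theta_j=\kappa^{-\frac14}\sum_\alpha\theta_\alpha V_j^\alpha .
\]
The rescaled mode components $U_i^\alpha,V_j^\alpha$ have law $p$, the $g_{ij}$ are standard Gaussian, and all are independent. In the thermodynamic limit $L\to\infty$ through the reals, with
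\[
0\le L/\sqrt\kappa-N_v\le1,\qquad 0\le\sqrt\kappa L-N_h\le1 .
\]
Up to rounding, then, $L=\sqrt{N_vN_h}$ and $\kappa=N_h/N_v$.

We fix a typical realization of the infinite sequences $(U_i)$ and $(V_j)$, for which the strong law of large numbers holds. The symbol $\EE$ averages over $g$, and $C$ denotes constants independent of $L$. Define
\[
s_\alpha=\frac{\kappa^{1/4}}L\sum_iU_i^\alpha s_i,\qquad
\tau_\alpha=\frac{\kappa^{-1/4}}L\sum_jV_j^\alpha\tau_j,\qquad
\xi=\frac1L\sum_{i,j}r_{ij}s_i\tau_j .
\]
The magnetization $M=(\tau_\alpha,s_\alpha)_{\alpha\le K}$ satisfies $|M|\le C$, and
\begin{equation}\label{eq:energy}
-E=L\sum_\alpha(w_\alpha s_\alpha\tau_\alpha-\eta_\alpha s_\alpha-\theta_\alpha\tau_\alpha)+L\xi .
\end{equation}

Let $D$ be a nonempty set of configurations that does not depend on $g$. We put $Z_D=\sum_De^{-E}$ and write $\av{\cdot}_D$ for the Gibbs average conditioned on $D$. The same brackets are used for two independent draws $(s,\tau)$ and $(s',\tau')$, whose overlaps are $R=\tau\cdot\tau'/N_h$ and $\bar R=s\cdot s'/N_v$.

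Replica symmetry means that the Gibbs measure splits into states within which magnetizations and overlaps do not fluctuate. We use it in the following precise form.

\medskip\noindent\textbf{Hypothesis (RS).}
\emph{There are $\rho>0$ and finitely many states $\omega$, each given by a point $M^\omega=(m^\omega,\bar m^\omega)\in\mathbb R^{2K}$ and numbers $q^\omega,\bar q^\omega\in[0,1]$, such that the following holds for almost every $(U,V)$. The cells $\cell_\omega=\{|M-M^\omega|\le3\rho\}$ are disjoint and, for large $L$, nonempty. Their total Gibbs weight tends to $1$ in probability, and}
\begin{equation}\label{eq:RS}
\EE\Av{|M-M^\omega|+|R-q^\omega|+|\bar R-\bar q^\omega|}_{\cell_\omega}\longrightarrow0 .
\end{equation}

Nothing is assumed about the values of the order parameters or the relative weights of the states, and metastable states are allowed. We abbreviate $Z_{\cell_\omega}$ and $\av\cdot_{\cell_\omega}$ to $Z_\omega$ and $\av\cdot_\omega$. Conditioning on such cells is familiar from the Hopfield model~\cite{BG}.

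Call $D$ \emph{admissible} for $\omega$ if $\{|M-M^\omega|\le\rho\}\subset D\subset\cell_\omega$. By~\eqref{eq:RS}, $Z_D/Z_\omega\to1$ in probability, uniformly over admissible $D$. So $\av\cdot_D$ approaches $\av\cdot_\omega$ in total variation, and it also satisfies~\eqref{eq:RS}. In particular, if $M^0$ is a function of the configuration with $|M^0-M|\le\rho$, then
\begin{equation}\label{eq:free}
D=\{|M^0-M^\omega|\le2\rho\}\quad\text{is admissible.}
\end{equation}
This set leaves free every unit on which $M^0$ does not depend.

\subsection{Mean-field equations from a single unit}

For given $(m,\bar m,q,\bar q)$ define the fields
\[
h(x,u)=\kappa^{\frac14}\Bigl(\sigma\sqrt q\,x+\sum_\alpha(w_\alpha m_\alpha-\eta_\alpha)u^\alpha\Bigr),\qquad
\bar h(x,v)=\kappa^{-\frac14}\Bigl(\sigma\sqrt{\bar q}\,x+\sum_\alpha(w_\alpha\bar m_\alpha-\theta_\alpha)v^\alpha\Bigr).
\]
In averages, $x$ is standard Gaussian and the $u^\alpha,v^\alpha$ have law $p$, all independently.

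\begin{lem}\label{lem:unit}
Let $D$ be admissible for a state $(m,\bar m,q,\bar q)$ and leave $\tau_j$ free. Let $Z_D^-$ be the partition function with unit $j$ deleted, and put $b=\sigma^2(1-\bar q)/(2\sqrt\kappa)$. Then
\[
\EE\bigl[\av{\tau_j}_D^k\bigr]\simeq\EE_x\tanh^k\bar h(x,V_j)\quad(k=1,2),\qquad
\EE\log\frac{Z_D}{Z_D^-}\simeq\EE_x\log2\cosh\bar h(x,V_j)+b .
\]
The errors are at most $C(1+|V_j|)$. For each $B$ they tend to $0$ uniformly over $D$ and over $j$ with $|V_j|\le B$. The same holds for a visible unit $i$, with $h(x,U_i)$ and $b=\sqrt\kappa\,\sigma^2(1-q)/2$.
\end{lem}

\begin{proof}
The field on unit $j$ is
\begin{equation}\label{eq:y}
y(s)=a(s)+\sum_ir_{ij}s_i,\qquad a(s)=\kappa^{-\frac14}\sum_\alpha(w_\alpha s_\alpha-\theta_\alpha)V_j^\alpha .
\end{equation}
The Gibbs average $\av\cdot_-$ on $D$ without this unit is independent of the column $(r_{ij})_i$. Summing over $\tau_j$ gives
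\[
T:=Z_D/Z_D^-=\av{2\cosh y}_-,\qquad \av{\tau_j}_D=\av{2\sinh y}_-/T .
\]
We have $T\ge2$ and $\EE T\le e^{C(1+|V_j|)}$, so Jensen's inequality gives the bound on the errors. For the uniform convergence it suffices to consider a sequence of $(L,D,j)$ along which $V_j$ converges. Then $T$ is tight and $\log T$ is uniformly integrable.

Since $2\cosh y\ge1$, every function $F(s,s')\ge0$ satisfies $\av F_-\le T^2\av F_D$. Hence $s_\alpha\to\bar m_\alpha$ and $\bar R\to\bar q$ in probability under $\EE\av\cdot_-$ as well. Put $\mu=\av s_-$. Averaging $\bar R$ over one or both draws shows that $s\cdot\mu/N_v$ and $|\mu|^2/N_v$ also tend to $\bar q$.

Let $Y=\av y_-$. Given the other columns of $r$, it is Gaussian with mean $\av a_-$ and variance $\sigma^2|\mu|^2/L$. So it has the same limit law as $\bar h(x,V_j)$. Now let $A_\pm=\av{e^{\pm(y-Y)}}_-$. The difference $a-\av a_-$ is bounded and tends to $0$, so integrating over column $j$ gives
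\begin{align*}
\EE A_\pm&=\EE\Av{e^{\sigma^2|s-\mu|^2/(2L)}}_-+o(1)\longrightarrow e^{b},\\
\EE A_\pm^2&=\EE\Av{e^{\sigma^2|s+s'-2\mu|^2/(2L)}}_-+o(1)\longrightarrow e^{2b}.
\end{align*}
Thus $A_\pm\to e^b$ in probability. Since
\[
T=e^YA_++e^{-Y}A_-,\qquad T\av{\tau_j}_D=e^YA_+-e^{-Y}A_-,
\]
both $\av{\tau_j}_D-\tanh Y$ and $\log T-\log2\cosh Y-b$ tend to $0$ in probability. Uniform integrability gives the limits of the expectations. For a visible unit, exchange the layers.
\end{proof}

By the law of large numbers, $L^{-1}\sum_j(1+|V_j|)\mathbf 1_{|V_j|>B}$ has a limit that vanishes as $B\to\infty$. The errors of the lemma therefore add up to $o(L)$ over a layer.

The second lemma shows that $\xi\to\sigma^2(1-q\bar q)$ in mean square whenever $R\to q$ and $\bar R\to\bar q$.

\begin{lem}\label{lem:noise}
Put $c=\sigma^2N_vN_h/L^2$, so that $c\to\sigma^2$. For every $D$ and every real $z$,
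\[
\EE\Av{(\xi-z)^2}_D\le\EE\Av{\bigl(c(1-R\bar R)-z\bigr)^2}_D+2c/L .
\]
\end{lem}

\begin{proof}
The values of $\xi$ at two configurations have covariance $cR\bar R/L$, and $\xi$ enters the Gibbs weight as $e^{L\xi}$. The usual Gaussian integration by parts gives
\[
\EE\Av{\xi(\xi-z)}_D=\EE\Av{c(1-R\bar R)(\xi-z)}_D+c/L .
\]
Subtract $z\,\EE\av{\xi-z}_D$ from both sides. Then bound the product $(c(1-R\bar R)-z)(\xi-z)$ by half the sum of the squares of its two factors.
\end{proof}

\begin{prop}\label{prop:mf}
Under \textup{(RS)}, every state satisfies
\begin{equation}\label{eq:mf}
\begin{aligned}
m_\alpha&=\kappa^{\frac14}\EE_{v,x}\bigl[v^\alpha\tanh\bar h\bigr],&\qquad q&=\EE_{v,x}\tanh^2\bar h,\\
\bar m_\alpha&=\kappa^{-\frac14}\EE_{u,x}\bigl[u^\alpha\tanh h\bigr],&\qquad \bar q&=\EE_{u,x}\tanh^2h .
\end{aligned}
\end{equation}
Its free energy $f_L(\omega)=\sigma^2/2-L^{-1}\log Z_\omega$ converges in probability to
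\begin{equation}\label{eq:f}
f(\omega)=\sum_\alpha w_\alpha m_\alpha\bar m_\alpha+\frac{\sigma^2}2(q+\bar q-q\bar q)
-\frac1{\sqrt\kappa}\EE_{u,x}\log2\cosh h-\sqrt\kappa\,\EE_{v,x}\log2\cosh\bar h .
\end{equation}
\end{prop}

The constant $\sigma^2/2$ is the same for all states. It is included so that $f$ is the function used in~\cite{DFF}.

\begin{proof}
By~\eqref{eq:RS},
\[
m_\alpha=\lim\frac{\kappa^{-1/4}}L\sum_jV_j^\alpha\,\EE\av{\tau_j}_\omega,\qquad
q=\lim\frac1{N_h}\sum_j\EE\bigl[\av{\tau_j}_\omega^2\bigr].
\]
In the $j$-th term, replace the cell by the set~\eqref{eq:free}, where $M^0$ is $M$ with unit $j$ omitted. This is allowed because $\max_{j\le N_h}|V_j|=o(L)$. Lemma~\ref{lem:unit} and the law of large numbers give the first line of~\eqref{eq:mf}. The second line is symmetric.

For the free energy we grow the system, as in~\cite{ASS}. Let the size parameter $\ell$ increase from $(1-\delta)L$ to $L$, adding units one at a time when they are due. Let $M^0$ be the magnetization of the initial system. By the law of large numbers, $|M-M^0|\le C\delta$ throughout for large $L$, with $C$ independent of $\delta$. Fix $\delta\in(0,1/2)$ with $C\delta\le\rho$. Then the single condition~\eqref{eq:free} is admissible at every stage and leaves all added units free.

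We add $\sqrt\kappa\,\delta L+O(1)$ hidden units and $\delta L/\sqrt\kappa+O(1)$ visible ones. Lemma~\ref{lem:unit} gives the change of $\EE\log Z_D$ at each addition. Between additions, $\ell s_\alpha$, $\ell\tau_\alpha$ and $\ell^{3/2}\xi$ do not depend on $\ell$. By~\eqref{eq:energy} and Lemma~\ref{lem:noise},
\[
\frac d{d\ell}\EE\log Z_D=-\EE\Bigl\langle\sum_\alpha w_\alpha s_\alpha\tau_\alpha+\frac\xi2\Bigr\rangle_D
=-\sum_\alpha w_\alpha m_\alpha\bar m_\alpha-\frac{\sigma^2}2(1-q\bar q)+o(1).
\]
The total change of $\EE\log Z_D$ is therefore $\delta L\Phi+o(L)$, where
\begin{align*}
\Phi={}&\sqrt\kappa\,\EE_{v,x}\log2\cosh\bar h+\frac{\sigma^2}2(1-\bar q)
+\frac1{\sqrt\kappa}\EE_{u,x}\log2\cosh h+\frac{\sigma^2}2(1-q)\\
&-\sum_\alpha w_\alpha m_\alpha\bar m_\alpha-\frac{\sigma^2}2(1-q\bar q)
\;=\;\frac{\sigma^2}2-f(\omega).
\end{align*}

By the Gaussian Poincar\'e inequality $\operatorname{Var}F(g)\le\EE|\nabla F(g)|^2$, both $\log Z_D$ and $\log Z_\omega$ have variance at most $\sigma^2L$. Their difference tends to $0$ in probability, so their means differ by $o(L)$. Hence $d(L)=|L^{-1}\EE\log Z_\omega-\Phi|$ satisfies
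\[
d(L)\le(1-\delta)\,d\bigl((1-\delta)L\bigr)+o(1).
\]
Moreover $d$ is bounded, because $\EE\log Z_\omega\le\log\EE Z_\omega\le CL$, while keeping one configuration gives $\EE\log Z_\omega\ge-CL$. Taking the upper limit yields $d(L)\to0$. The variance bound then gives convergence in probability.
\end{proof}

\subsection{Mode overlaps and the ferromagnetic phase}

Following~\cite{DFF}, put $p^\star(u)=\int_{t>|u|}t\,p(dt)$. This is the zero-bias transform of $p$~\cite{GR}. For smooth $\chi$ with bounded derivative, Fubini's theorem gives
\[
\int\chi'(u)p^\star(u)\,du=\int_{t>0}t\bigl(\chi(t)-\chi(-t)\bigr)p(dt)=\int t\chi(t)\,p(dt).
\]
The choice $\chi(t)=t$ shows that $p^\star$ is a probability density. Let $q_\alpha$ be the average of $\tanh^2\bar h$ when the one component $v^\alpha$ is drawn from $p^\star$ instead of $p$. Define $\bar q_\alpha$ likewise from $h$. Applying the identity to $\tanh\bar h$ as a function of $v^\alpha$, we get for arbitrary $(\bar m,\bar q)$
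\begin{equation}\label{eq:stein}
\kappa^{\frac14}\EE_{v,x}\bigl[v^\alpha\tanh\bar h\bigr]=(w_\alpha\bar m_\alpha-\theta_\alpha)(1-q_\alpha).
\end{equation}
So every solution of~\eqref{eq:mf} satisfies
\begin{equation}\label{eq:mfalpha}
m_\alpha=(w_\alpha\bar m_\alpha-\theta_\alpha)(1-q_\alpha),\qquad
\bar m_\alpha=(w_\alpha m_\alpha-\eta_\alpha)(1-\bar q_\alpha).
\end{equation}

We also record the criterion of~\cite[Proposition~3.2]{DFF} for the sign of the stability gap, writing out the integration by parts indicated there. It is not used below.

\begin{prop}
Consider a solution of~\eqref{eq:mf} without biases in which exactly one mode $\beta$ is magnetized. Let $F\ne F^\star$ be the distribution functions of $p$ and $p^\star$. If $F^\star\le F$ on $\mathbb R_+$, then $q_\beta>q$, $\bar q_\beta>\bar q$ and $w_\beta^2(1-q)(1-\bar q)>1$. If $F^\star\ge F$ on $\mathbb R_+$, the three inequalities are reversed.
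\end{prop}

\begin{proof}
Let $\chi(t)$ be $\EE_x\tanh^2\bar h$ at $v^\beta=t$, an even function. For $t>0$ we have $\chi'(t)>0$, because $(\tanh^2)'$ is odd and positive on $(0,\infty)$, and a Gaussian of positive mean favors $y>0$ over $-y$. Now $q_\beta-q=2\int_0^\infty\chi'(F-F^\star)\,dt$, and similarly for $\bar q_\beta-\bar q$. Finally, $w_\beta^2(1-q_\beta)(1-\bar q_\beta)=1$ by~\eqref{eq:mfalpha}.
\end{proof}

\section{Learning dynamics}\label{sec:dyn}

\subsection{The gradient in the frame of the modes}

We first project~\eqref{eq:flow} on the singular vectors, as in~\cite{DFF17,DFF}. Write $W=\sum_\alpha w_\alpha\mathbf u^\alpha(\mathbf v^\alpha)^T+r$, where the $w_\alpha$ are the $K$ leading singular values, assumed simple. Put $\sigma^2=L^{-1}\sum_{i,j}r_{ij}^2$. Let $s_\alpha=\mathbf u^\alpha\cdot s/\sqrt L$ and $\eta_\alpha=\mathbf u^\alpha\cdot\eta/\sqrt L$, and define $\tau_\alpha,\theta_\alpha$ likewise with $\mathbf v^\alpha$. This matches Section~\ref{sec:ens} with $U^\alpha=\sqrt{N_v}\,\mathbf u^\alpha$ and $V^\alpha=\sqrt{N_h}\,\mathbf v^\alpha$.

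The rotation generators $\Omega^v_{\alpha\beta}=\dot{\mathbf u}^\alpha\cdot\mathbf u^\beta$ and $\Omega^h_{\alpha\beta}=\dot{\mathbf v}^\alpha\cdot\mathbf v^\beta$ are antisymmetric. Put $\Gamma_{\alpha\beta}=\Delta[s_\alpha\tau_\beta]$. Differentiating $\mathbf u^\alpha\cdot W\mathbf v^\beta=w_\alpha\delta_{\alpha\beta}$ gives
\[
L\Gamma_{\alpha\beta}=\dot w_\alpha\delta_{\alpha\beta}+w_\alpha\Omega^h_{\alpha\beta}-w_\beta\Omega^v_{\alpha\beta}.
\]
Hence, with $\alpha\ne\beta$ in the last two formulas,
\begin{equation}\label{eq:exact1}
\frac{\dot w_\alpha}L=\Gamma_{\alpha\alpha},\qquad
\frac{\Omega^v_{\alpha\beta}}L=\frac{w_\beta\Gamma_{\alpha\beta}+w_\alpha\Gamma_{\beta\alpha}}{w_\alpha^2-w_\beta^2},\qquad
\frac{\Omega^h_{\alpha\beta}}L=\frac{w_\alpha\Gamma_{\alpha\beta}+w_\beta\Gamma_{\beta\alpha}}{w_\alpha^2-w_\beta^2}.
\end{equation}
When the biases lie in the span of the modes, we also have
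\begin{equation}\label{eq:exact2}
\dot\eta_\alpha=-\Delta[s_\alpha]+\sum_\beta\Omega^v_{\alpha\beta}\eta_\beta,\qquad
\dot\theta_\alpha=-\Delta[\tau_\alpha]+\sum_\beta\Omega^h_{\alpha\beta}\theta_\beta,\qquad
\frac{d\sigma^2}{dt}=2\Delta[\xi].
\end{equation}
The last equation uses $r\mathbf v^\alpha=0$ and $r^T\mathbf u^\alpha=0$, which imply $\sum r_{ij}\dot r_{ij}=\sum r_{ij}\dot W_{ij}$.

The \emph{typical dynamics} of~\cite{DFF} is defined by evaluating the terms $\Delta[\cdot]$ of~\eqref{eq:exact1}--\eqref{eq:exact2} in the ensemble of Section~\ref{sec:ens}, at the current values of $(w_\alpha,\eta_\alpha,\theta_\alpha,\sigma)$. The data may be any distribution on visible configurations. It may depend on $(U,V)$, but not on the noise $g$.

\subsection{The non-linear equations}

For a sample $s$, let $q[s]$ and $q_\alpha[s]$ be the values of $\EE_{v,x}\tanh^2\bar h$ and of $q_\alpha$ at $\bar m=(s_\beta)_{\beta\le K}$ and $\bar q=1$. For a function $X$ of the state, put
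\begin{equation}\label{eq:therm}
\av X_\Th=\frac{\sum_\omega e^{-Lf_L(\omega)}X(\omega)}{\sum_\omega e^{-Lf_L(\omega)}} .
\end{equation}

\begin{thm}\label{thm:main}
Assume \textup{(RS)} at the current values of the parameters. For almost every $(U,V)$, the typical dynamics satisfies
\begin{align}
\frac1L\frac{dw_\alpha}{dt}&=\Av{s_\alpha(w_\alpha s_\alpha-\theta_\alpha)(1-q_\alpha[s])}_\Da
-\Av{\bar m_\alpha(w_\alpha\bar m_\alpha-\theta_\alpha)(1-q_\alpha)}_\Th,\label{eq:w}\\
\frac{d\eta_\alpha}{dt}&=\av{\bar m_\alpha}_\Th-\av{s_\alpha}_\Da+\sum_\beta\Omega^v_{\alpha\beta}\eta_\beta,\\
\frac{d\theta_\alpha}{dt}&=\Av{(w_\alpha\bar m_\alpha-\theta_\alpha)(1-q_\alpha)}_\Th
-\Av{(w_\alpha s_\alpha-\theta_\alpha)(1-q_\alpha[s])}_\Da+\sum_\beta\Omega^h_{\alpha\beta}\theta_\beta,\label{eq:theta}\\
\frac{d\sigma^2}{dt}&=2\sigma^2\bigl(\av{q\bar q}_\Th-\av{q[s]}_\Da\bigr),\label{eq:sigma}
\end{align}
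and $\Omega^{v,h}/L$ are given by~\eqref{eq:exact1} with
\begin{equation}\label{eq:Gamma}
\Gamma_{\alpha\beta}=\Av{s_\alpha(w_\beta s_\beta-\theta_\beta)(1-q_\beta[s])}_\Da
-\Av{\bar m_\alpha(w_\beta\bar m_\beta-\theta_\beta)(1-q_\beta)}_\Th .
\end{equation}
Each equality holds up to an error that tends to $0$ in $L^1$, uniformly in the data.

The states in~\eqref{eq:therm} solve~\eqref{eq:mf}, and $f_L\to f$ in probability. Suppose that the state minimizing $f$ is unique, up to sign changes of pairs $(m_\alpha,\bar m_\alpha)$ with $\eta_\alpha=\theta_\alpha=0$. Then the mean of~\eqref{eq:therm} over $(U,V,g)$ is given, up to $o(1)$, by the same formula with $f$ in place of $f_L$.
\end{thm}

\begin{proof}
We need the two averages of each of the observables $O=s_\alpha,\ \tau_\alpha,\ s_\alpha\tau_\beta,\ \xi$.

\emph{The RBM average.} By~\eqref{eq:RS} and Lemma~\ref{lem:noise}, within a state these four observables converge in mean square to
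\begin{equation}\label{eq:values}
\bar m_\alpha,\qquad m_\alpha,\qquad \bar m_\alpha m_\beta,\qquad \sigma^2(1-q\bar q).
\end{equation}
Also $\EE\av{O^2}_\RBM\le C$, where for $\xi$ we use Lemma~\ref{lem:noise} with $z=0$. By the Cauchy--Schwarz inequality, the configurations outside the cells contribute $o(1)$. The cells have weights proportional to $e^{-Lf_L(\omega)}$. So $\av O_\RBM$ equals, up to $o(1)$, the average~\eqref{eq:therm} of~\eqref{eq:values}, with $m_\alpha$ given by~\eqref{eq:mfalpha}.

\emph{The data average.} Let $D$ be the set on which the visible layer equals a given sample $s$. Here $\bar R=1$. The fields~\eqref{eq:y} are independent Gaussians, with mean $a(s)$ and variance $\sigma^2N_v/L\to\sigma^2/\sqrt\kappa$. This is the law of $\bar h(x,V_j)$ at $\bar m=(s_\beta)_{\beta\le K}$ and $\bar q=1$. The pairs $(\tau_j,\tau_j')$ are thus independent under $\EE\av\cdot_D$, so $\tau_\alpha$ and $R$ have variance $O(1/L)$. By the law of large numbers and~\eqref{eq:stein}, their means are
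\[
(w_\alpha s_\alpha-\theta_\alpha)(1-q_\alpha[s])+o(1)\qquad\text{and}\qquad q[s]+o(1).
\]
These errors are uniform in $s$, because the means are uniformly Lipschitz functions of the bounded vector $(s_\beta)_{\beta\le K}$. Lemma~\ref{lem:noise} now gives $\xi-\sigma^2(1-q[s])\to0$ in mean square, also uniformly. Averaging over the samples and substituting in~\eqref{eq:exact1}--\eqref{eq:exact2} proves~\eqref{eq:w}--\eqref{eq:Gamma}.

\emph{The weights.} Proposition~\ref{prop:mf} gives~\eqref{eq:mf} and $f_L\to f$. So a state that does not minimize $f$ has vanishing weight, whether we use $f_L$ or $f$. If $\eta_\alpha=\theta_\alpha=0$, changing the signs of both $U^\alpha$ and $V^\alpha$ preserves their law and the energy, and changes the signs of $s_\alpha$ and $\tau_\alpha$. Under the last assumption of the theorem, all minimizers therefore have the same mean weight, as they do under $e^{-Lf}$.
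\end{proof}

Equations~\eqref{eq:w}--\eqref{eq:theta} are exactly those of~\cite{DFF}. In place of~\eqref{eq:sigma}, that paper has $d\sigma^2/dt=\sigma^2(\av q_\Th-\av{q[s]}_\Da)$. Our factor $2$ comes from differentiating $r_{ij}^2$. The factor $\bar q$ comes from Lemma~\ref{lem:noise}: in a state, $\xi$ tends to $\sigma^2(1-q\bar q)$, whereas~\cite{DFF} uses $\sigma^2(1-q)$. The second expression is correct for a sample, where $\bar q=1$. It fails in a state with $\sigma>0$ and $m\ne0$, where~\eqref{eq:mf} gives $q>0$ and $\bar q<1$. Appendix~\ref{app:RS} shows that such states exist. As a check, applying $\sigma\partial_\sigma$ to $\sigma^2/2-f$ at a solution of~\eqref{eq:mf} also gives $\sigma^2(1-q\bar q)$.

\section{Discussion}

The argument is simpler than the original derivation in three respects.
\begin{itemize}
\item \textbf{(i) One unit replaces the replica computation.} The two moments in Lemma~\ref{lem:unit} give the mean-field equations and the free energy. No auxiliary integration variables are introduced and no saddle point is selected, so the non-convexity of the bipartite interaction plays no role.
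\item \textbf{(ii) Samples and states obey the same formulas.} A sample is the case $\bar m_\alpha=s_\alpha$, $\bar q=1$ of~\eqref{eq:values}. This explains why the learning equations compare order parameters with their empirical analogues.
\item \textbf{(iii) The modes stay fixed.} They enter through the law of large numbers, so there is no need to average over them conditionally on the data.
\end{itemize}

The hypotheses inherited from~\cite{DFF} remain hypotheses. We do not claim that the flow~\eqref{eq:flow} preserves the ensemble. Nor do we determine the whole RS domain, for which~\cite{DFF} gives a necessary condition. The sum that runs there over stable fixed points runs here over the states of (RS). We prove that these are fixed points, but not that every linearly stable fixed point is a state. Finally, when states unrelated by symmetry tie for the minimum of $f$, their weights depend on finite-size corrections, and the theorem then keeps $f_L$ in~\eqref{eq:therm}.

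\appendix

\section{Replica symmetry at weak noise}\label{app:RS}

We verify (RS) for small $\sigma$ by the quadratic coupling method of Guerra and Toninelli~\cite{GT}. Related results for multi-species models are in~\cite{DW,CI}. Write~\eqref{eq:energy} as $-E=LG(M)+L\xi$, and let $\Lambda^*$ be the Legendre transform of
\[
\Lambda(\zeta_1,\zeta_2)=\sqrt\kappa\,\EE_v\log\cosh(\kappa^{-1/4}\zeta_1\cdot v)+\kappa^{-1/2}\,\EE_u\log\cosh(\kappa^{1/4}\zeta_2\cdot u).
\]

\begin{prop}
Suppose that $G-\Lambda^*$ has finitely many maximizers, each interior to the domain of $\Lambda^*$ and with negative definite Hessian. Then \textup{(RS)} holds for all small $\sigma$, with one state near each maximizer.
\end{prop}

For example, take $K=\kappa=1$, $p$ uniform on $\{\pm1\}$, no bias and $w_1>1$. The maximizers are $\pm(m,m)$ with $m=\tanh(w_1m)>0$. They are nondegenerate because $w_1(1-m^2)<1$.

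\begin{proof}
We choose first $\rho$ and then $\sigma$ small.

\emph{The cells.} A maximizer $M_0$ solves $M_0=\nabla\Lambda(\nabla G(M_0))$, which is the magnetization part of~\eqref{eq:mf} at $\sigma=0$. With $S=\nabla^2\Lambda(\nabla G(M_0))$, nondegeneracy reads $S^{-1}>\nabla^2G$. The implicit function theorem thus solves this part for $M$, continuously in the small parameters $\sigma\sqrt q$ and $\sigma\sqrt{\bar q}$. Brouwer's theorem in $(q,\bar q)\in[0,1]^2$ then gives a solution $(M^\omega,q,\bar q)$ of~\eqref{eq:mf}, with $M^\omega\to M_0$ as $\sigma\to0$. The cells are disjoint for small $\rho$.

For uniform spins, the scaled log-Laplace transform of $M$ converges to the finite, smooth function $\Lambda$. So $M$ obeys a large deviation principle with rate $\Lambda^*$, by the G\"artner--Ellis theorem~\cite{DZ}. By Varadhan's lemma, at $\sigma=0$ the configurations with $M$ at distance at least $\rho$ from all maximizers have Gibbs weight at most $e^{-c_0L}$, for some $c_0>0$. A union bound gives $\max|\xi|\le C\sigma$ with probability tending to $1$. For $2C\sigma<c_0$ the cells therefore carry almost all the weight.

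\emph{Interpolation.} Fix a cell, and let $\av\cdot_t$ be the Gibbs average on it with $L\xi$ replaced by
\[
\sqrt t\,L\xi+\sigma\sqrt{1-t}\,\Bigl(\sqrt{qN_h/L}\sum_ix_is_i+\sqrt{\bar qN_v/L}\sum_jx_j'\tau_j\Bigr).
\]
Here $x_i,x_j'$ are new independent standard Gaussians, included in $\EE$. For $\lambda>0$ put
\[
X=|M-M^\omega|^2+|M'-M^\omega|^2+(R-q)^2+(\bar R-\bar q)^2,\qquad
\psi(t,\lambda)=L^{-1}\EE\log\av{e^{\lambda LX}}_t .
\]
Let $\nu$ be the law of the two draws tilted by $e^{\lambda LX}$, and $\tilde\nu$ the product of its marginals. With $J=(R-q)(\bar R-\bar q)$, Gaussian integration by parts gives
\[
\partial_t\psi=c\,\EE\bigl[\nu(J)-2\tilde\nu(J)+\av J_t\bigr].
\]
The law $\nu$ maximizes the mean of $\lambda LX$ minus the relative entropy with respect to the untilted product law. Neither $\tilde\nu$ nor that product law has larger relative entropy than $\nu$, so $\tilde\nu(X)\le\nu(X)$ and $\av X_t\le\nu(X)$. As $|J|\le X/2$ and $c\le\sigma^2$, we get $\partial_t\psi\le2\sigma^2\partial_\lambda\psi$. With Jensen's inequality,
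\[
\lambda\,\EE\av X_1\le\psi(1,\lambda)\le\psi(0,\lambda+2\sigma^2).
\]
To prove~\eqref{eq:RS}, it remains to find $\lambda_0>0$, independent of small $\sigma$, with $\psi(0,\lambda_0)\to0$.

\emph{The decoupled system.} Put $Q(z)=z\cdot\nabla^2G\,z/2$. At $t=0$ the measure is proportional to $\mathbf 1_{\cell_\omega}e^{LQ(M-M^\omega)}\pi$. Here $\pi$ is the product measure with fields $h(x_i,U_i)$ and $\bar h(x_j',V_j)$, up to factors $1+o(1)$ on $x_i,x'_j$. The following estimates hold for almost every $(x,x')$. By~\eqref{eq:mf} and the law of large numbers, $X\to0$ under $\pi\otimes\pi$. So the cell is nonempty and the normalizing constant is at least $e^{-o(L)}$.

The limit $\Lambda_\sigma(\zeta)$ of $L^{-1}\log\pi(e^{L\zeta\cdot(M-M^\omega)})$ vanishes at $0$ together with its gradient. Its Hessian tends to $S$ as $(\sigma,\zeta)\to0$. Choose $\gamma>1$ with $S^{-1}>\gamma\nabla^2G$. For small $\rho,\sigma$ and $|z|\le3\rho$, the choice $\zeta=S^{-1}z$ gives $\zeta\cdot z-\Lambda_\sigma(\zeta)\ge\gamma Q(z)$. Chernoff's bound on arbitrarily fine finite covers of this ball yields
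\[
\pi\bigl(\mathbf 1_{\cell_\omega}e^{\gamma LQ(M-M^\omega)}\bigr)\le e^{o(L)}.
\]
By Hoeffding's inequality, $R$, $\bar R$ and the coordinates of $M,M'$ are sub-Gaussian under $\pi\otimes\pi$, with variance proxy $C/L$ independent of $\sigma$. Thus $(\pi\otimes\pi)(e^{\lambda_1LX})\le e^{o(L)}$ for some $\lambda_1>0$ depending only on $K$ and $\kappa$. H\"older's inequality gives $\av{e^{\lambda_0LX}}_0\le e^{o(L)}$ for $\lambda_0=(1-1/\gamma)\lambda_1$. Since $X$ is bounded and nonnegative, $\psi(0,\lambda_0)\to0$.
\end{proof}

\end{document}
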